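\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\lst}{\leq_{\mathrm{st}}}
\newcommand{\licv}{\leq_{\mathrm{icv}}}
\allowdisplaybreaks

\begin{document}

\title{When to Preempt in a Status Update Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a time-slotted system in which a generate-at-will source updates its monitors over an arbitrary directed graph of interference-free preemptive links. Each link has its own service time distribution, and each transmission draws an independent service time. We show that if always preempting minimizes the average age on every link in isolation, then it minimizes the average age at all nodes of the network simultaneously, among all centralized causal policies. The exact condition on a service time $Y$ is $\Pp(Y\leq k)\leq \Pp(Y=1)\E[\min(Y,k)]$ for all $k$. When it fails and $\Pp(Y=1)>0$, the supremum of the ratio of its two sides is exactly the worst-case loss of always preempting over all networks of such links. For arbitrary service times, we give a \emph{backoff} policy whose preemption times on a link are computed from the distribution of that link alone. With instantaneous acknowledgments from a given monitor to the source, its average age at that monitor is at most $6$ times the minimum, in every network. No deterministic, topology-independent schedule with a bounded number of distinct timers can replace the backoff schedule in this policy and keep a constant factor.
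\end{abstract}

\section{Introduction}
A source sends time-stamped samples to one or more monitors through a network of relays. Every link is a server with a random service time. In each slot, a link may continue its current transmission, or preempt it and start again with the freshest packet available. We ask how the links should make this choice to keep the age of information \cite{survey} small. The choices are coupled: the value of finishing a transmission depends on the progress made on all competing routes, which a central scheduler can observe and exploit.

For a single link, Banerjee and Ulukus \cite{BU} give a sufficient condition, and a different necessary condition, for the \emph{always-preempt} policy to be optimal. They also introduce a \emph{double-threshold} policy, which preempts in every slot at first and then moves to one longer timer. Fixed timers are studied in \cite{arafa}, and are optimal for peak age \cite{champati}. More recent works derive optimality equations in continuous time \cite{li1,li2}, and analyze threshold rules under random arrivals \cite{multi,elapsed}. All of these works have one server.

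For networks, Bedewy, Sun and Shroff \cite{BSS} prove that preemptive last-generated first-served scheduling is optimal at all nodes when the service times are exponential. The resulting age distribution is known \cite{nasser}, and is that of a first passage percolation time \cite{MM}. For new-better-than-used service times, \cite{BSS} obtains near-optimality only if each node has a single incoming link, and \cite[Remark~1]{BSS} identifies competing routes as the obstacle to going further. These results leave two questions open. For which service times does an exact optimality theorem hold in all topologies? What should the links do for the other service times?

In this paper, we address both questions for slotted, interference-free networks with a generate-at-will source and an independent service time for each transmission. First, we show that distributional lower bounds for isolated links combine into a lower bound for the network, which no coordination can beat (Theorem~\ref{th:lower}). Then, we prove that always preempting is optimal at every node whenever it is optimal on every isolated link (Theorem~\ref{th:always} and Corollary~\ref{cor:local}). For bounded service times, this says that the necessary condition of \cite{BU} is sufficient in every network. We also find the exact worst-case loss of always preempting when the condition fails (Theorem~\ref{th:ratio}), and the exact condition for optimality under all age penalties (Theorem~\ref{th:allpen}). Next, we give a backoff policy for arbitrary service times. Using instantaneous end-to-end acknowledgments, it is within a factor $6$ of optimal for one monitor, or for the largest age in a set of monitors (Theorem~\ref{th:backoff}). Finally, we show that this policy needs an unbounded number of timers, if they are chosen deterministically and without knowledge of the topology (Theorem~\ref{th:few}).

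We use several earlier ideas. The relation between age and passage times appears, for memoryless links, in \cite{MM}. Concave orders were used to compare passage times in \cite{BK}. Our lower bound follows the idea of the Whittle integral \cite{whittle,brown} and of surrogate costs \cite{chawla}, which turn the optimal value of a local problem into a random variable. Those works advance one process at a time, whereas our links run in parallel and activate one another. The quantity $\ell$ in \eqref{eq:ell} is the optimal expected completion time under restart of Luby, Sinclair and Zuckerman \cite{luby}, and restarting to meet a deadline is studied in \cite{wolter}.

\section{System Model and Problem Formulation}
The network is a finite directed graph, possibly with cycles and parallel links, in which every node is reachable from the source $s$. Slot $t$ runs from time $t$ to time $t+1$. The source can sample at any integer time, and nodes keep the packets that they receive. We write $a\wedge b=\min(a,b)$.

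\textit{Service:} Link $e$ has a service time $Y_e$ with values in $\{1,2,\ldots\}$. We drop the index $e$ when discussing one link. Let $F(k)=\Pp(Y\leq k)$, $p=F(1)$ and $q_k=\Pp(Y=k\mid Y\geq k)$, with $q_k=1$ if $\Pp(Y\geq k)=0$. In each slot, a link idles, starts a copy of a packet held by its tail node, or serves an unfinished copy which it started earlier. A copy in its $k$th slot of service reaches the head node at the end of that slot with probability $q_k$. Given the past and the current actions, these events are independent across links. Thus, every copy has its own service time, even if the same packet is sent twice.

\textit{Policies:} The set $\Pi$ contains all causal policies. They may be randomized and centralized, and may resume preempted copies. The policies that we propose never resume. Under the always-preempt policy, every link starts a copy of the freshest packet at its tail in every slot.

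\textit{Cost:} Let $U_v(t)$ be the largest timestamp at node $v$ at time $t$, where $U_v(0)=0$ and $U_s(t)=t$. The age at $v$ is $\Delta_v(t)=t-U_v(t)$. For a nonempty set $M$ of nodes other than $s$, let $\Delta_M(t)=\max_{v\in M}\Delta_v(t)$. We write the index $v$ when $M=\{v\}$. A \emph{penalty} is a nonnegative nondecreasing function $f$ on the nonnegative integers. The cost of $\pi\in\Pi$ is
\begin{align}
J_M^{\pi}(f)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\E_\pi[f(\Delta_M(t))].
\end{align}
For $f(x)=x$, this is the average age $\bar\Delta_M^\pi$. Its infimum over $\Pi$ is $\bar\Delta_M^*$.

\textit{Latency:} For $r\geq1$, define
\begin{align}
L_v(r)=\inf\{j\geq0: U_v(r+j)\geq r\},
\end{align}
and $L_M(r)=\max_{v\in M}L_v(r)$. We have $\Delta_M(t)\leq t$, and for $0\leq x<t$, the events $\Delta_M(t)>x$ and $L_M(t-x)>x$ coincide. Multiplying their indicators by $f(x+1)-f(x)$ and summing over $x$ and $t$ gives, on every sample path,
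\begin{align}\label{eq:identity}
\sum_{t=1}^{T}f(\Delta_M(t))=\sum_{r=1}^{T}f\big(L_M(r)\wedge(T-r+1)\big).
\end{align}
In particular, if $\E_\pi[f(L_M(r))]\leq c$ for all $r$, then $J_M^\pi(f)\leq c$.

\textit{Schedules and passage times:} A \emph{schedule} is a deterministic sequence of actions for one link whose tail holds a packet. Unless stated otherwise, it begins with no unfinished copy. Its \emph{delivery time} $X\in\{1,2,\ldots,\infty\}$ is the number of slots until its first delivery. If the schedule gives $a_1,\ldots,a_n$ slots to its copies during its first $k$ slots, then
\begin{align}\label{eq:product}
\Pp(X>k)=\prod_{i=1}^n\Pp(Y>a_i).
\end{align}
A copy has \emph{timer} $\tau$ if it is preempted after $\tau$ unsuccessful slots.

For link weights $w=(w_e)$, let $D_v(w)$ be the length of a shortest path from $s$ to $v$, and let $D_M(w)=\max_{v\in M}D_v(w)$. Both are nondecreasing and positively homogeneous in $w$, and $D_v$ is concave. Suppose that each link begins a fixed schedule as soon as its tail holds a packet with timestamp at least $r$, and sends only such packets from then on. Then $L_v(r)$ is the minimum of $L_u(r)+X_e$ over the links $e=(u,v)$, for $v\neq s$. Drawing the service times of the copies in advance, we see that
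\begin{align}\label{eq:fpp}
L_M(r)=D_M(X),\quad\text{with the $X_e$ independent.}
\end{align}

We use two standard orders on $\{1,2,\ldots,\infty\}$. We write $W\lst X$ if $\Pp(W>k)\leq\Pp(X>k)$ for all $k$, and $W\licv X$ if $\E[W\wedge k]\leq\E[X\wedge k]$ for all $k$. They are equivalent to $\E[f(W)]\leq\E[f(X)]$ for all penalties, and for all concave penalties, respectively. Geometric random variables take values in $\{1,2,\ldots\}$.

\section{Optimal and Near-Optimal Scheduling Algorithms}
Under a general policy, the links react to one another, and the independence in \eqref{eq:fpp} is lost. The first theorem shows that it can be restored in a lower bound.

\begin{theorem}\label{th:lower}
Let $W=(W_e)$ be independent positive integer random variables. The following hold for all $\pi\in\Pi$ and $r\geq1$.
\begin{itemize}
\item[(a)] If $W_e\lst X$ for every link $e$ and the delivery time $X$ of every schedule of $e$, then $D_M(W)\lst L_M(r)$ for every $M$. Hence, $J_M^\pi(f)\geq\E[f(D_M(W))]$ for every penalty $f$.
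\item[(b)] If the same hypothesis holds with $\licv$, then $D_v(W)\licv L_v(r)$ for every $v\neq s$. Hence, $J_v^\pi(f)\geq\E[f(D_v(W))]$ for every concave penalty $f$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\preceq$ denote $\lst$ in case (a) and $\licv$ in case (b). Measure time from $r$, write $L_u=L_u(r)$, and call a packet \emph{new} if its timestamp is at least $r$. At time $0$, only the source holds a new packet. We treat service of any other packet as idling.

First, we construct a family of random variables for each link. The \emph{state} $\sigma$ of the link is the list of the amounts of service received by its unfinished new copies. Define the distribution of $X_\sigma$ by
\begin{align}
\Pp(X_\sigma>k)&=\min\Pp(X>k) &&\text{in case (a)},\label{eq:sura}\\
\E[X_\sigma\wedge k]&=\min\E[X\wedge k] &&\text{in case (b)}.\label{eq:surb}
\end{align}
The minimum is over schedules started from $\sigma$, and is taken separately for each $k\geq0$. It is attained, because only the first $k$ actions matter. The right side of \eqref{eq:sura} is nonincreasing and equals $1$ at $k=0$. The right side of \eqref{eq:surb} is a minimum of nondecreasing concave sequences with first terms $0,1$. Thus, its increments are nonnegative and nonincreasing, and the first is $1$. In both cases, we obtain the tail of a distribution on $\{1,2,\ldots,\infty\}$. The hypothesis says that $W_e\preceq X_\emptyset$.

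Suppose that an action in state $\sigma$ delivers a new packet with probability $q$, and otherwise leads to state $\sigma'$. Let $X'$ equal $1$ with probability $q$, and $1+X_{\sigma'}$ otherwise. Then,
\begin{align}\label{eq:onestep}
X_\sigma\preceq X'.
\end{align}
Indeed, for $k\geq1$, the value $\Pp(X'>k)$ in case (a), or $\E[X'\wedge k]$ in case (b), is achieved by taking this action and then following a minimizing schedule for $(\sigma',k-1)$.

Next, at time $j$, we assign a distribution $\nu_e(j)$ to each link $e$. Let $u$ be its tail.
\begin{itemize}
\item If $L_u>j$, it is the distribution of $X_\emptyset$.
\item If $L_u\leq j$, and $e$ is in state $\sigma$ and has not delivered a new packet, it is the distribution of $j-L_u+X_\sigma$.
\item If $e$ first delivered a new packet at time $j'\leq j$, it is the point mass at $j'-L_u$.
\end{itemize}
Fix $k$. Let $g(w)=\mathbf 1\{D_M(w)>k\}$ in case (a), and $g(w)=D_v(w)\wedge k$ in case (b). Let $\Phi_j$ be the integral of $g$ under the product of the $\nu_e(j)$. The function $g$ is nondecreasing, and is also concave in case (b). Therefore, increasing one factor of a product distribution in the order $\preceq$ cannot decrease the integral of $g$. In particular, $\Phi_0\geq\E[g(W)]$.

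Condition on the history and the actions at time $j$. Then, $\nu_e(j+1)$ depends only on the outcome of link $e$ in this slot. This holds also for a link whose tail receives its first new packet at time $j+1$, because that link keeps the distribution of $X_\emptyset$. The outcomes are independent. Hence, the conditional mean of $\Phi_{j+1}$ is the integral of $g$ under the product of the conditional means of the $\nu_e(j+1)$. By \eqref{eq:onestep}, each of these factors dominates $\nu_e(j)$. It follows that $\E[\Phi_k]\geq\Phi_0$.

Finally, if $L_v\leq k$, trace the first deliveries backward from $v$ to $s$. This gives a path on which the $\nu_e(k)$ are point masses whose locations add up to $L_v$. Thus, $\Phi_k\leq\mathbf 1\{L_M>k\}$ in case (a), and $\Phi_k\leq L_v\wedge k$ in case (b). This proves both orders. The cost bounds follow from \eqref{eq:identity} and monotone convergence.
\end{proof}

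To apply Theorem~\ref{th:lower}(b), we define
\begin{align}\label{eq:ell}
\ell=\inf_{k:\,F(k)>0}\frac{\E[Y\wedge k]}{F(k)}\ \geq 1.
\end{align}
The ratio in \eqref{eq:ell} is the mean delivery time when all copies have timer $k$.

\begin{lemma}\label{le:geo}
If $W$ is geometric with mean $\ell$, then $W\licv X$ for the delivery time $X$ of every schedule.
\end{lemma}

\begin{proof}
Let $m_k=\E[X\wedge k]$. Let $h_i=q_a$ if the $i$th slot of the schedule is the $a$th slot of service of a copy, and $h_i=0$ if it is idle. Then,
\begin{align}\label{eq:abel}
\Pp(X\leq k)-\frac{m_k}{\ell}=\sum_{i=1}^k\Pp(X\geq i)\Big(h_i-\frac1\ell\Big).
\end{align}
Idle slots contribute nonpositive terms. By \eqref{eq:product}, the terms of any one copy add up to $\sum_a c_a\Pp(Y\geq a)(q_a-1/\ell)$, where $c_a\geq0$ is the product of the factors of the other copies. The sequence $c_a$ is nonincreasing, and for every $n$,
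\begin{align}
\sum_{a=1}^n\Pp(Y\geq a)\Big(q_a-\frac1\ell\Big)=F(n)-\frac{\E[Y\wedge n]}{\ell}\leq0.
\end{align}
Summation by parts shows that \eqref{eq:abel} is nonpositive. Therefore,
\begin{align}
m_{k+1}=m_k+1-\Pp(X\leq k)\geq1+\Big(1-\frac1\ell\Big)m_k.
\end{align}
The sequence $\E[W\wedge k]$ satisfies this recursion with equality, and both sequences start at $0$. The claim follows by induction.
\end{proof}

Now, we determine when always preempting is optimal. The condition is
\begin{align}\label{eq:cond}
F(k)\leq p\,\E[Y\wedge k]\quad\text{for all }k\geq1,
\end{align}
that is, $\ell=1/p$. In Theorems~\ref{th:always}--\ref{th:allpen} and Corollary~\ref{cor:local}, we assume that $p>0$ on every link, as in \cite{BU}. We let $G=(G_e)$ be independent geometric random variables with means $1/p_e$.

\begin{theorem}\label{th:always}
If every link satisfies \eqref{eq:cond}, then the always-preempt policy minimizes $\sum_{t=1}^T\E[f(\Delta_v(t))]$ over $\Pi$, for every node $v\neq s$, horizon $T$ and concave penalty $f$. In particular, $\bar\Delta_v^*=\E[D_v(G)]$. Conversely, on a single link which violates \eqref{eq:cond}, some policy that never resumes has a smaller average age than the always-preempt policy.
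\end{theorem}

\begin{proof}
By \eqref{eq:fpp}, the latency $L_v(r)$ of the always-preempt policy is distributed as $D_v(G)$. Under \eqref{eq:cond}, Lemma~\ref{le:geo} and Theorem~\ref{th:lower}(b) give $D_v(G)\licv L_v(r)$ for every policy. Each term on the right side of \eqref{eq:identity} is a concave penalty of $L_v(r)$. Thus, always preempting minimizes the expectation of each term.

For the converse, suppose that \eqref{eq:cond} fails at $k$, so that $p<1$. Always preempting has average age $1/p$ on the single link. Consider a fresh sample started at age $x$ with timer $\tau$. It is served for $N=Y\wedge\tau$ slots, after which the age is $x'=x+N-x\mathbf 1\{Y\leq\tau\}$. Hence,
\begin{align}
&\E\Big[\sum_{i=0}^{N-1}\Big(x+i-\frac1p\Big)+\frac{x'-x}{p}\Big]\nonumber\\
&\qquad=x\Big(\E[N]-\frac{F(\tau)}p\Big)+\frac{\E[N(N-1)]}2.\label{eq:improve}
\end{align}
This is zero for $\tau=1$, and is negative for $\tau=k$ at some large $x=x_0$. Start a fresh sample immediately after each delivery or preemption, with timer $k$ at age $x_0$ and timer $1$ at all other ages. The successive starting ages form a Markov chain, which moves to $1$ with probability at least $p$ at each step. A cycle from $1$ to $1$ has a length with a geometric tail, and visits $x_0$ with positive probability. Over a cycle, the terms $(x'-x)/p$ cancel. By \eqref{eq:improve}, the expected sum of the age minus $1/p$ over the slots of a cycle is negative. The renewal reward theorem gives an average age below $1/p$.
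\end{proof}

Combining the two directions gives the next corollary.

\begin{corollary}\label{cor:local}
If the always-preempt policy minimizes the average age on each link in isolation, then it minimizes the average age at every node of the network.
\end{corollary}

For bounded service times, unrolling the recursion in the necessary condition of \cite[Theorem~10]{BU} gives \eqref{eq:cond}, so the converse above was already stated there for that case. The sufficient condition of \cite[Theorem~5]{BU}, namely $q_1\geq q_k$ for all $k$, is strictly stronger. It excludes every bounded $Y$ with $p<1$, whereas \eqref{eq:cond} does not.

The optimality claim in Theorem~\ref{th:always} also holds if packets reach the source by an arbitrary exogenous process that is independent of the service times. To see this, condition on that process. The source then first holds a packet with timestamp at least $r$ after a delay $d(r)$ which no policy controls. The proof of Theorem~\ref{th:lower} applies from that time on, and gives $d(r)+D_v(G)\licv L_v(r)$. Always preempting attains equality in distribution, and \eqref{eq:identity} is unchanged.

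Next, we find how much always preempting can lose when \eqref{eq:cond} fails. Let
\begin{align}\label{eq:kappa}
\kappa=\frac1{p\ell}=\sup_{k\geq1}\frac{F(k)}{p\,\E[Y\wedge k]}\ \geq1.
\end{align}

\begin{theorem}\label{th:ratio}
In every network and at every node $v\neq s$, the average age of the always-preempt policy is at most $(\max_e\kappa_e)\bar\Delta_v^*$. For every service time distribution, the ratio $\kappa$ is approached on line networks whose links all have that distribution.
\end{theorem}

\begin{proof}
Let the $W_e$ be independent and geometric with means $\ell_e$. A sum of $W_e$ independent geometric variables of mean $\kappa_e$ is geometric with mean $1/p_e$. Thus, we can construct $G$ so that $\E[G_e\mid W]=\kappa_eW_e$. Since $D_v$ is concave, Jensen's inequality gives
\begin{align}
\E[D_v(G)]\leq(\max_e\kappa_e)\,\E[D_v(W)].
\end{align}
By Lemma~\ref{le:geo} and Theorem~\ref{th:lower}(b), $\E[D_v(W)]\leq\bar\Delta_v^*$.

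For the second claim, take a line with $n$ segments of $b$ links each. Always preempting gives average age $nb/p$ at its end. Fix $\epsilon>0$ and a timer $k$ whose ratio in \eqref{eq:ell} is below $\ell+\epsilon$. Divide time into frames of $\lambda=\lceil b(\ell+\epsilon)\rceil$ slots. In each frame, each segment takes the freshest packet at its first node and forwards it hop by hop, retrying with timer $k$. Unfinished work is dropped at the end of the frame. By the law of large numbers, the probability $\eta_b$ of crossing a segment within a frame tends to $1$ as $b\to\infty$.

Let $E_i$ be the event that segment $j$ succeeds in frame $i+j-1$ for all $j=1,\ldots,n$. On $E_i$, the last node holds a packet sampled in frame $i$ or later by the end of frame $i+n-1$. The $E_i$ involve disjoint segment-frame pairs, so they are independent, each with probability $\eta_b^n$. Including the wait for the next frame, the mean latency from any time is at most $\lambda(n+\eta_b^{-n})$. By \eqref{eq:identity}, this also bounds the minimum average age. Let $b\to\infty$, then $n\to\infty$, and then $\epsilon\to0$.
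\end{proof}

Concavity of the penalty cannot be dropped from Theorem~\ref{th:always}. The next theorem gives the condition for general penalties.

\begin{theorem}\label{th:allpen}
If every link satisfies $\Pp(Y>k)\geq(1-p)^k$ for all $k$, then the always-preempt policy minimizes $J_M^\pi(f)$ for every $M$ and every penalty $f$. On a single link which violates this condition, it is not optimal for some penalty.
\end{theorem}

\begin{proof}
Under the condition, \eqref{eq:product} gives $G_e\lst X$ for every schedule. The first claim follows from Theorem~\ref{th:lower}(a), \eqref{eq:identity} and \eqref{eq:fpp}. If the condition fails at $k$, start a fresh sample every $k$ slots, and use the penalty $\mathbf 1\{\Delta>x\}$ with $x\geq2k$. The cost is at most $\Pp(Y>k)^{\lfloor x/k\rfloor-1}$. For large $x$, this is below the cost $(1-p)^x$ of always preempting.
\end{proof}

Since $\kappa$ can be arbitrarily large, general service times require a different policy. From now on, we allow $p=0$ and $\E[Y]=\infty$. For each link, define, with values in $[0,\infty]$,
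\begin{align}
H(a)=-\ln\Pp(Y>a),\qquad \rho(t)=\max_{1\leq a\leq t}\frac{H(a)}a.
\end{align}
The ratio $H(a)/a$ is the rate at which the failure probability decays when timer $a$ is used repeatedly. The \emph{backoff schedule} never idles. After $t$ unsuccessful slots, of which the last $a$ were spent on the current copy, it preempts if and only if
\begin{align}\label{eq:rule}
\frac{H(a)}a=\rho(t)>0.
\end{align}
In words, it preempts when $a$ is a best timer among those no longer than the time already spent.

For a set $M$ of monitors, the \emph{backoff policy} $\hat\pi$ is as follows.
\begin{itemize}
\item Time is divided into rounds, the first of which starts at time $1$. Each packet carries the number of the round in which it was sampled.
\item When a node first holds a packet of a later round than it held before, each of its outgoing links drops its current copy and begins its backoff schedule. Every copy carries the freshest packet at the tail. After a delivery, the link idles until its schedule is begun again.
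\item A round ends when all monitors in $M$ hold a packet of that round. The source learns this by instantaneous acknowledgments, and starts the next round at once.
\end{itemize}
No node needs the topology or the distributions of links other than its outgoing ones. To analyze $\hat\pi$, let $Z=(Z_e)$ be independent positive integer random variables with
\begin{align}\label{eq:Z}
\Pp(Z_e>x)=\exp(-x\rho_e(x)),\qquad x\geq1.
\end{align}
All their moments are finite, since $\rho_e$ is nondecreasing and eventually positive.

\begin{lemma}\label{le:backoff}
Every schedule of link $e$ satisfies $Z_e\lst X$. The backoff schedule also satisfies $X\lst 3Z_e$.
\end{lemma}

\begin{proof}
By \eqref{eq:product}, $\Pp(X>t)=\exp(-A(t))$, where $A(t)=\sum_iH(a_i)$ and $\sum_ia_i\leq t$. Thus, $A(t)\leq t\rho(t)$, which is the first claim. For the second, it suffices to prove
\begin{align}\label{eq:three}
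A(3x)\geq x\rho(x),\qquad x\geq1.
\end{align}
We may assume $\rho(x)>0$. Let $\beta\leq x$ be the smallest $a$ with $H(a)/a=\rho(x)$. Call $a$ \emph{good} if $a\geq\beta$ and $H(a)/a=\rho(a)$. Then, $\beta$ is good, and every good $a$ satisfies $H(a)\geq a\rho(x)$. By \eqref{eq:rule}, a copy that is preempted at a time $t\geq\beta$ has received a good amount of service.

Let $t_0<\beta$ be the starting time of the copy served in the slot ending at time $\beta$. Call a time $u>t_0$ a \emph{checkpoint} if the copy served in the slot ending at $u$ has then received a good amount of service. The first checkpoint is $t_0+\beta$, and every preemption after $t_0$ occurs at a checkpoint. Hence, at every checkpoint,
\begin{align}\label{eq:check}
A(u)\geq(u-t_0)\rho(x).
\end{align}

Let $u$ be the last checkpoint not exceeding $3x$, and let $a\geq\beta$ be the service received by the current copy at that time. Suppose that $u<t_0+x$. If the copy is preempted at $u$, then $u+\beta<3x$ is a later checkpoint, which is a contradiction. If it is not, then $\rho(a)=H(a)/a<\rho(u)$. Thus, $\rho(u)$ is attained at a good $a'$ with $a<a'\leq u$. There is then a later checkpoint no later than
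\begin{align}
u+a'-a\leq2u-\beta<2t_0+2x-\beta<3x,
\end{align}
which is again a contradiction. Therefore, $u-t_0\geq x$, and \eqref{eq:check} gives \eqref{eq:three}.
\end{proof}

In the next theorem, we bound the loss of the backoff policy, and determine the minimum age up to a constant factor.

\begin{theorem}\label{th:backoff}
For every network, all service time distributions and every set $M$ of monitors,
\begin{align}\label{eq:six}
\E[D_M(Z)]\leq\bar\Delta_M^*\leq\bar\Delta_M^{\hat\pi}\leq6\,\E[D_M(Z)].
\end{align}
Moreover, for every penalty $f$, with $f_6(x)=f(\lceil x/6\rceil)$,
\begin{align}\label{eq:tails}
J_M^{\hat\pi}(f_6)\leq4\inf_{\pi\in\Pi}J_M^\pi(f).
\end{align}
\end{theorem}

\begin{proof}
Write $D=D_M(Z)$ and $\mu=\E[D]$. By Lemma~\ref{le:backoff} and Theorem~\ref{th:lower}(a), every policy has $J_M^\pi(f)\geq\E[f(D)]$. This gives the first inequality in \eqref{eq:six}.

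First, we show that, for integers $x,y\geq0$,
\begin{align}\label{eq:nbu}
\Pp(D>x+y)\leq\Pp(D>x)\Pp(D>y).
\end{align}
Each $Z_e$ has this property, because $\rho_e$ is nondecreasing. Explore the shortest paths from $s$ up to distance $x$. For each link $e$ whose tail $u$ has $D_u(Z)\leq x$, this reveals whether $Z_e\leq x-D_u(Z)$, and reveals $Z_e$ only in that case. For these links, put $Z'_e=(Z_e-x+D_u(Z))^+$, and for the others put $Z'_e=Z_e$. Each outcome of the exploration is a product event. Given the outcome, the $Z'_e$ are therefore independent, and each is stochastically at most an unconditioned copy of $Z_e$.

If $D_v(Z)>x$, take a shortest path to $v$ for the weights $Z'$, and let $u$ be its last node with $D_u(Z)\leq x$. The next link $e$ satisfies $D_u(Z)+Z_e=x+Z'_e$, and the weights $Z$ and $Z'$ agree on all later links. Hence, $D_v(Z)\leq x+D_v(Z')$ for every $v$, and \eqref{eq:nbu} follows. Summing \eqref{eq:nbu} over $y$, and then over $x$, gives
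\begin{align}\label{eq:moments}
\E[(D-x)^+]\leq\mu\,\Pp(D>x),\qquad \E[D^2]\leq2\mu^2.
\end{align}

Next, we express the cost of $\hat\pi$ through its rounds. Packets of earlier rounds never delay those of the current round. As in \eqref{eq:fpp}, the round lengths $R_1,R_2,\ldots$ are independent copies of $R=D_M(X)$, where the $X_e$ are independent delivery times of the backoff schedules. By Lemma~\ref{le:backoff}, the quantile coupling on each link gives $Z_e\leq X_e\leq3Z_e$. Thus, we may assume that
\begin{align}\label{eq:sandwich}
D\leq R\leq3D.
\end{align}
At $i$ slots into round $n$, where $0\leq i<R_n$, we have $\Delta_M\leq R_{n-1}+i$. Here, $R_0$ is one more independent copy of $R$. For $n\geq2$, the event that round $n-1$ starts by time $T$ is independent of $(R_{n-1},R_n)$. The elementary renewal theorem therefore gives, for every penalty $g$,
\begin{align}\label{eq:renewal}
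J_M^{\hat\pi}(g)\leq\E[g(R+I)],
\end{align}
where $I$ is independent of $R$ and $\Pp(I=i)=\Pp(R>i)/\E[R]$ for $i\geq0$.

For the average age, put $V=3D-R$ and $\delta=\E[V]$. By \eqref{eq:sandwich}, $0\leq V\leq2D$, so
\begin{align}
R^2=9D^2-V(6D-V)\leq9D^2-2V^2.
\end{align}
By \eqref{eq:moments}, $\E[R^2]\leq18\mu^2-2\delta^2$. Since $\E[R]=3\mu-\delta$,
\begin{align}
\E[R+I]\leq\E[R]+\frac{\E[R^2]}{2\E[R]}\leq(3\mu-\delta)+(3\mu+\delta).
\end{align}
This proves \eqref{eq:six}. Finally, for integers $x\geq0$, \eqref{eq:moments} and \eqref{eq:sandwich} give
\begin{align}
\Pp(R+I>6x)&\leq\Pp(R>3x)+\frac{\E[(R-3x)^+]}{\E[R]}\nonumber\\
&\leq4\,\Pp(D>x).
\end{align}
Thus, $\E[f_6(R+I)]\leq4\E[f(D)]$, and \eqref{eq:renewal} gives \eqref{eq:tails}.
\end{proof}

For example, \eqref{eq:tails} says that, for all integers $x\geq0$ simultaneously, the fraction of time with $\Delta_M>6x$ under $\hat\pi$ is at most $4$ times the smallest achievable fraction of time with $\Delta_M>x$. We do not claim that these constants are the best possible. If $M$ has several nodes, the guarantee concerns their largest age, and not each age separately.

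The backoff schedule can use many timers, while the double-threshold policy of \cite{BU} uses two. The last theorem shows that no fixed number is enough when a deterministic schedule is chosen without knowing the topology.

\begin{theorem}\label{th:few}
For every $k\geq1$ and even $B\geq4$, there is a bounded service time distribution with the following property. Replace the backoff schedule in $\hat\pi$ by any deterministic sequence of timers with at most $k$ distinct values, where the value $\infty$ is allowed. Then, on some network of at most $B^{3k}$ parallel links from the source to one monitor, the average age is at least $B/32$ times the minimum.
\end{theorem}

\begin{proof}
Let $Y$ take the values $\beta_j=B^{2j}$ for $0\leq j\leq k+1$, with $F(\beta_j)=B^{3(j-k)-1}$ for $j\leq k$. One of the $k+1$ intervals $[\beta_j,\beta_{j+1})$, $0\leq j\leq k$, contains no timer of the sequence. For this $j$, take $n=B^{3(k-j)}$ links, so that $nF(\beta_j)=1/B$.

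If all links start a fresh sample every $\beta_j$ slots, then each period has a delivery with probability at least $1-e^{-1/B}\geq1/(B+1)$. By \eqref{eq:identity}, the minimum average age is at most $(B+2)\beta_j\leq2B\beta_j$.

Now, consider the first $x=\beta_{j+1}/4$ slots of a round under the given sequence. A timer $\tau$ which expires in these slots is below $\beta_j$, and so $F(\tau)\leq\tau F(\beta_j)/(B\beta_j)$. Each link serves at most one further copy in these slots, which succeeds within them with probability at most $F(\beta_j)$. By the union bound, the round length satisfies
\begin{align}
\Pp(R\leq x)\leq nF(\beta_j)\Big(1+\frac{x}{B\beta_j}\Big)=\frac1B+\frac14\leq\frac12.
\end{align}
Thus, $\E[R]\geq B^2\beta_j/8$. Deliveries occur only at the ends of rounds, so the average age is at least
\begin{align}
\frac{\E[R(R+1)]}{2\E[R]}\geq\frac{\E[R]}2\geq\frac{B^2\beta_j}{16}.
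\end{align}
Dividing by $2B\beta_j$ completes the proof.
\end{proof}

\section{Numerical Results}
We evaluate our formulas for service time distributions $[\Pp(Y=1),\Pp(Y=2),\ldots]$ taken from \cite{BU}. The single-link optimal ages below are the values reported there, and the other numbers follow from the formulas above.

\begin{itemize}
\item For $[0.7,~0.1,~0.2]$ and $[0.5,~0.125,~0.125,~0.125,~0.125]$, we have $\kappa=1$. Always preempting minimizes the average age at every node of any network built from these two kinds of links.
\item For $[0.4,~0.2,~0.2,~0.2]$, always preempting loses a factor $2.5/2.4952\approx1.002$ on a single link. Its worst-case loss over all networks is $\kappa=25/22\approx1.136$.
\item For $[0.3,~0.25,~0.1,~0.3,~0.05]$, the single-link loss is $3.3333/3.2170\approx1.036$, and $\kappa=200/153\approx1.307$.
\item For $[0.05,~0.5,~0.1,~0.3,~0.05]$, the single-link loss is $20/3.8049\approx5.256$, and $\kappa=50/7\approx7.143$. The backoff schedule uses the timers $1$ and $2$, and then serves its third copy to completion.
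\end{itemize}
Thus, exact optimality carries over from a link to a network, while a small positive loss on a link can become considerably larger in a network.

Finally, consider two disjoint two-hop routes from the source to a monitor, with the distribution $[0.7,~0.1,~0.2]$ on all four links. By Theorem~\ref{th:always}, the minimum average age over all centralized policies is
\begin{align}
\sum_{x=0}^{\infty}\big(0.3^x+0.7\,x\,0.3^{x-1}\big)^2\approx2.3148,
\end{align}
and always preempting attains it without any feedback.

\end{document}
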